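# What Do Missing Task Labels Cost In-Context Learning? The Exact Pretraining Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian and Hasan proposed that pretraining for in-context learning (ICL) faces a trade-off: heavy-tailed task distributions help to select shifted tasks but make generalization harder. Their theorems are upper bounds, so a better training algorithm might escape it. We determine the trade-off that no algorithm escapes. Our benchmark is an arbitrary learner that is told the task behind each of its $n$ training sequences and behind the test sequence. We show that $N$ unlabeled sequences suffice to match it, in next-token log loss on a test distribution $\rho$, up to asymptotically

$$\sup\Big\{\mathbb E_{\theta\sim\rho}\,\mathrm{KL}(P_\theta\|Q)\ :\ \mathrm{KL}(M\|Q)\le \frac{nI}{N-n}\Big\}.$$

Here $P_\theta$ is the law of a sequence from task $\theta$, $M$ is the law of a pretraining sequence, and $I$ is the mutual information between a sequence and its task. As $N\to\infty$ with $n/N$ fixed, this is exactly the minimax price for every pretraining distribution, test distribution and task family, the worst case being over encodings of the family into tokens. No moment, mixing or realizability assumption is needed. We also find the exact generalization error for every supervised learning curve. The trade-off is therefore real, but its parameter is $I$ rather than a tail index.

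## 1 Introduction

A language model is pretrained on sequences from many tasks without being told which task produced which sequence. At test time it must again infer the task from its context. How well it does so depends strongly on the distribution $\pi$ of pretraining tasks (Chan et al., 2022; Raventós et al., 2023).

Azizian and Hasan (2026) describe this dependence by two results. Their task-selection bound improves as $\pi$ puts more mass near the test task. Their generalization bound deteriorates as $\pi$ loses moments or the tokens become more dependent. They conclude that heavy tails trade generalization for robustness. Two things remain open. First, without a lower bound, the penalty might belong to the training method or to the analysis. Second, the two results concern different predictors, the Bayes predictor and an empirical risk minimizer. They do not determine the best error of one model, trained on finite data, under shift.

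To count the sequences that pretraining needs, one must first fix how hard the tasks are to learn. We do this without choosing an architecture, by taking as given any learner that receives task labels. The extra error of a learner without labels is then the part of the problem specific to ICL.

> *How much is lost when task labels are withheld, and which property of the pretraining distribution sets that loss?*

We make three contributions.

- **The exact generalization error.** Theorem 1 converts any supervised learning curve into a guarantee for ICL. It gives a matching lower bound, including the constant, for all algorithms.
- **The exact error under shift.** Theorem 2 proves the formula in the abstract. The upper bound needs the supervised learner to be accurate only on the test distribution. Its error on the rest of the pretraining distribution can be arbitrary.
- **The source of the trade-off.** The penalty measures lost transfer between tasks. It grows with the entropy of a Zipf prior. In linear regression it is no larger for a Student prior than for a Gaussian prior with the same covariance.

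## 2 Related Work

**Bayesian and information-theoretic views.** Xie et al. (2022) model ICL as Bayesian inference. Jeon et al. (2024) decompose the in-distribution log loss of a correctly specified Bayesian learner into mutual informations. There, $I$ is the cost of identifying a task within a sequence. We show that it also sets the cost of pretraining, relative to any supervised learner.

**Generalization and shift in ICL.** Ma, Wang and Samworth (2025) transfer pretraining excess risk to a test distribution through a $\chi^2$ divergence, and prove optimal rates in the context length. Wakayama and Suzuki (2026) and Liu et al. (2026) give upper bounds under Wasserstein shifts. Foster, Block and Misra (2024) show that log-loss training can avoid dependence on the sequence length. Outside ICL, Chen and Feng (2026) convert mixture excess risk exactly into target excess risk for classification. These works do not determine the cost of missing task labels.

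**Learning mixtures.** The closest reduction is that of Ashtiani, Ben-David and Mehrabian (2018). They run a base learner on every assignment of samples to $k$ components and select among the outputs. For total variation error $\varepsilon$, this multiplies the sample complexity by $O(k\log k/\varepsilon^2)$, and they leave the tightness of the factor $\log k/\varepsilon^2$ open. Hopkins et al. (2022) use a similar enumeration. We borrow the idea of trying all labelings. We work with log loss, allow shared structure and shift, and obtain matching bounds.

**Tools.** Our aggregation rule is Soft-Bayes (Orseau, Lattimore and Legg, 2017) with several learning rates, as in Gaillard, Stoltz and van Erven (2014). See also Koolen, Adamskiy and Warmuth (2012). We use a portfolio inequality of Cover and Ordentlich (1996), and average predictors as in Yang and Barron (1999). The lower bounds use random linear coding (Gallager, 1968) in the form of noisy modular equations (Regev, 2009). What is new is the value of the price and the proof that the two sides meet at it.

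## 3 Theoretical framework

We describe the setting in §3.1, then treat generalization in §3.2 and task selection in §3.3. Proofs are in the appendices.

### 3.1 In-context learning setting

Tasks $\theta\in\Theta$ and tokens $x\in\mathcal X$ lie in standard Borel spaces. An *environment* is a family $P=(P_\theta)$ of laws on $\mathcal X^T$, with jointly measurable densities with respect to a σ-finite product measure. We use one symbol for a law and its density. The dependence between tokens is arbitrary. For a distribution $\rho$ on tasks, write

$$P_\rho=\int P_\theta\,d\rho,\qquad I_\rho=\int \mathrm{KL}(P_\theta\|P_\rho)\,d\rho,\qquad M=P_\pi,\qquad I=I_\pi .$$

Pretraining pairs $(\theta^i,X^i)$ are independent, with $\theta^i\sim\pi$ and $X^i\sim P_{\theta^i}$.

A *model* is a density $b$ on $\mathcal X^T$, or equivalently a next-token predictor. Its excess log loss on $\rho$, summed over the $T$ positions, is

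$$\mathrm{Err}_\rho(b)=\int\mathrm{KL}(P_\theta\|b)\,d\rho=I_\rho+\mathrm{KL}(P_\rho\|b).\tag{1}$$

We also use $\mathrm{KL}(P\|Q)=\int P\log(P/Q)$ and (1) when $Q$ has total mass less than one. The Bayes predictor for $\pi$ is $M$. By *generalization error* we mean the in-distribution excess loss over this predictor,

$$\mathrm{gen}(b)=\mathrm{KL}(M\|b).$$

**Definition 1 (Learners).** A *supervised learner* maps labeled pairs $(\theta^i,X^i)_{i\le n}$ to a family $a=(a_\theta)$ of positive densities. Its error is $\mathrm{Err}_\rho(a)=\int\mathrm{KL}(P_\theta\|a_\theta)\,d\rho$. An *in-context learner* maps $X^1,\dots,X^N$ to one model $b$. Both maps are measurable and may depend on $\pi$.

A transformer trained by gradient descent with a task tag in its prompt is a supervised learner. Randomized learners are covered by conditioning on their seed.

No lower bound can hold for a single environment, since a learner could have it built in. We therefore vary how the environment is written in tokens, keeping its statistical structure fixed.

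**Definition 2 (Equivalence).** An environment $\tilde P$ is *equivalent* to $P$ if there is a map $x=\Gamma(\tilde x)$ such that:

- $x_{1:t}$ depends only on $\tilde x_{1:t}$;
- $\Gamma$ sends $\tilde P_\theta$ to $P_\theta$;
- $\tilde P_\theta(\tilde x_{1:t})=P_\theta(x_{1:t})\,\phi_t(\tilde x_{1:t})$ for every $t$, where $\phi_t$ does not depend on $\theta$.

We ignore sets of tasks that are null for both $\pi$ and the test distribution considered.

In equivalent environments, the posterior over tasks has the same law at every position. In particular, $I$ and the errors of the Bayes predictor agree.

### 3.2 Generalization error

Let $\varepsilon_i$ be the expected value of $\mathrm{Err}_\pi(a)$ for a supervised learner trained on $i$ pairs. For a bounded nonincreasing curve $e:[0,1]\to[0,\infty)$ and $0<I<\infty$, let $\kappa(e,I)$ be the unique solution of

$$\kappa=\int_0^1\min\{e(t),\,I+\kappa\}\,dt.\tag{2}$$

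**Theorem 1 (Generalization).**

(i) For every supervised learner and every $0\le n\le N$, there is an in-context learner such that, in every environment,

$$\mathbb E\,\mathrm{gen}(b)\le\frac{nI+\sum_{i=n}^N\varepsilon_i}{N-n+1}.$$

If $0<I<\infty$ and $\varepsilon_i\le e(i/N)+o(1)$ uniformly in $i\le N$, a suitable $n$ gives $\mathbb E\,\mathrm{gen}(b)\le\kappa(e,I)+o(1)$.

(ii) Fix any $\pi$ and $P$ with $0<I<\infty$, and any such curve $e$. There are finite families $\mathcal E_N$ of environments equivalent to $P$, and supervised learners with $\varepsilon_i\le e(i/N)+o(1)$ uniformly over $i\le N$ and $\mathcal E_N$, such that

$$\inf_{\text{in-context learners}}\ \max_{\mathcal E_N}\ \mathbb E\,\mathrm{gen}(b)\ \ge\ \kappa(e,I)-o(1).$$

The theorem has two extreme regimes. If supervised learning is gradual, in the sense that $e(0)\le I+\int e$, then $\kappa=\int e$ and the value of $I$ does not matter. If the supervised error falls abruptly from a large value to zero at $n=\gamma N$, then $\kappa=\gamma I/(1-\gamma)$. Reaching generalization error $\kappa$ then takes, in the worst case,

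$$N=n\,(1+I/\kappa)$$

unlabeled sequences.

> **Takeaway 1.** *Given the supervised learning curve, tails and temporal dependence affect the minimax generalization error only through $I$.*

### 3.3 Task selection

We now evaluate the pretrained model on a shifted distribution $\rho$. Define

$$\Psi_\kappa(\rho)=\sup\Big\{\mathrm{Err}_\rho(Q)\ :\ Q\ge0,\ \textstyle\int Q\le1,\ \mathrm{KL}(M\|Q)\le\kappa\Big\}.$$

Thus $\Psi_0(\rho)=\mathrm{Err}_\rho(M)$ is the task-selection error of the Bayes predictor, and $\Psi_\infty=\infty$.

**Theorem 2 (Task selection).**

(i) Fix test distributions $\rho_1,\rho_2,\dots$ and positive weights $\lambda_j$ summing to one. For every supervised learner using $n\le N$ pairs, there is one in-context learner such that, in every environment and for every $j$,

$$\mathbb E\,\mathrm{Err}_{\rho_j}(b)\le\mathbb E\,\mathrm{Err}_{\rho_j}(a)+\Psi_{\kappa_j}(\rho_j),\qquad \kappa_j=\frac{nI+\log\big((N+2)/\lambda_j\big)}{N-n+1}.$$

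(ii) Fix any $\pi$ and $P$ with $0<I\le\infty$, any $\rho$, and any $\gamma\in(0,1)$. Let $n=\lceil\gamma N\rceil$. There are finite families $\mathcal E_N$ of environments equivalent to $P$, and supervised learners using $n$ pairs whose expected error tends to zero uniformly over tasks and over $\mathcal E_N$, such that

$$\liminf_{N\to\infty}\ \inf_{\text{in-context learners}}\ \max_{\mathcal E_N}\ \mathbb E\,\mathrm{Err}_\rho(b)\ \ge\ \Psi_{\gamma I/(1-\gamma)}(\rho).$$

This holds even for learners that know $\pi$, $\rho$, $P$ and $\mathcal E_N$.

The function $\Psi_\kappa$ is continuous in $\kappa>0$ and is the same in equivalent environments (Lemma A.1). Hence the two bounds coincide as $N\to\infty$.

The radius comes from a count of information. Suppose a learner's best guess for $M$ is some $Q$ with $\mathrm{KL}(M\|Q)=\kappa$. In our construction, an unlabeled sequence then carries $\kappa$ nats about the environment, and a labeled one carries $I+\kappa$. The two datasets are equally informative when $N\kappa=n(I+\kappa)$.

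Part (i) does not follow from Theorem 1. The supervised learner may fail on many pretraining tasks, and then $b$ need not be close to $M$. Its loss relative to $a$ on each $\rho_j$ is nevertheless no larger than if it lay in the ball.

The price has a simple form up to one nat. Let $W=\operatorname{ess\,sup}dP_\rho/dM$, with $W=\infty$ if $P_\rho\not\ll M$. Note that $W\le\sup d\rho/d\pi$.

**Proposition 1.** For $0<\kappa<\infty$,

$$\Psi_0(\rho)+W\kappa\ \le\ \Psi_\kappa(\rho)\ \le\ \Psi_0(\rho)+W\kappa+\min\big\{1,\,2\sqrt{(W-1)\kappa}\big\}.$$

There is also a bound at a single position, such as the last. Let $\mathrm{err}_t$ be the contribution of position $t$ to $\mathrm{Err}_\rho$.

**Corollary 1.** If $\mathbb E\,\mathrm{gen}(b)\le\kappa$ with $\kappa>0$, as in Theorem 1, and $\Psi_0(\rho)<\infty$, then $\mathbb E\,\mathrm{err}_t(b)\le\mathrm{err}_t(M)+\Psi_\kappa(\rho)-\Psi_0(\rho)$ for every $t$.

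> **Takeaway 2.** *Up to one nat, missing labels cost the Bayes task-selection error plus $W\,nI/(N-n)$. Spreading $\pi$ over more tasks can lower $\Psi_0$ and $W$, and the cost of doing so is the increase in $I$.*

### 3.4 Where the trade-off comes from

The quantity $I$ disappears from the radius under two other benchmarks.

**Proposition 2.**

(i) *A fixed model class.* Let $\mathcal F$ be a finite set of families $(f_\theta)$ of positive densities. Theorem 2(i) holds with benchmark $\min_{f\in\mathcal F}\mathrm{Err}_{\rho_j}(f)$ and radius $\log\big(|\mathcal F|(N+2)/\lambda_j\big)/(N+1)$. Over classes with $\log|\mathcal F|\le\kappa N$, where $\kappa>0$, the price $\Psi_\kappa$ is optimal in the sense of Theorem 2(ii).

(ii) *No transfer.* Let $A$ map finite lists of sequences to positive densities, and let $n\le N$. There is an in-context learner, depending only on $A,n,N$, such that, for all $\pi,P,\rho$ and $\alpha\in(0,1)$ with $\alpha P_\rho\le M$,

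$$\mathbb E\,\mathrm{Err}_\rho(b)\le\mathbb E\,\mathrm{Err}_\rho(A(S_\rho))+\frac{(N+1)\big(1+\log\frac1\alpha\big)+\frac2\alpha\log(N+2)}{N-n+1}.$$

Here $S_\rho$ consists of $\mathrm{Binomial}(n,\alpha)$ independent sequences from $P_\rho$.

By (ii), a model trained only on curated data from one domain can be matched at a price that does not depend on the other domains. By (i), the radius does not depend on $\pi$ when the size of the model class is fixed. The term $nI$ arises when the benchmark uses labels on some tasks to learn structure needed for others.

## 4 Examples

### 4.1 Distinguishable tasks and Zipf priors

Let $\Theta$ be countable and the $P_\theta$ mutually singular. Then $I$ is the entropy $H(\pi)$. If $0<H(\pi)<\infty$, the asymptotic price on task $\theta$ is the solution $r\ge\log(1/\pi_\theta)$ of

$$\mathrm{kl}\big(\pi_\theta\,\big\|\,e^{-r}\big)=\frac{n\,H(\pi)}{N-n},\tag{3}$$

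where $\mathrm{kl}$ is the binary divergence. Up to one nat, $r=\log(1/\pi_\theta)+\frac{n}{N-n}H(\pi)/\pi_\theta$.

Suppose $\pi'$ gives $\theta$ more mass than $\pi$ does. Then $\pi'$ is better on $\theta$ when $N/n$ is large. The order reverses as $N/n\downarrow1$ whenever $H(\pi')/H(\pi)>\pi'_\theta/\pi_\theta$.

For a Zipf prior, consider the task of rank $j$ and the exponent $1+x/\log j$, with $x>0$ fixed. As $j\to\infty$,

$$\log\frac1{\pi_j}=\log(j\log j)+x-\log x+o(1),\qquad \frac{H(\pi)}{\pi_j}\sim j\log^2 j\cdot\frac{e^x}{x^2}.$$

Making the tail heavier, from $x=2$ to $x=1$, improves task selection and worsens the finite-data term. If $H(\pi)=\infty$, no constant ratio $N/n$ keeps the price bounded, even on the most frequent task.

### 4.2 Modular regression

The trade-off also appears within one fixed family. Let the tasks be strings $\theta\in\{0,1\}^T$, sharing an unknown $s\in\{0,1\}^k$. The tokens are pairs $(u_t,y_t)$ with

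$$y_t=\langle s,u_t\rangle+\tfrac12(\theta_t+\xi_t)\pmod 1,$$

where $u_t\in[0,1)^k$ and $\xi_t\in[0,1)$ are independent and uniform.

Fix $\delta>0$ and let $k\to\infty$. For every $\pi$, $(1+\delta)k/T$ labeled sequences give vanishing error. Without labels, a nonuniform $\pi$ has the threshold

$$N^*=\frac{k\log2}{T\log2-H(\pi)}.$$

With $(1+\delta)N^*$ sequences, error $\log(1/\pi_\theta)+o(1)$ is achievable on every task $\theta$. With $(1-\delta)N^*$ sequences, every learner has error at least $T\log2-o(1)$ on every task, on average over $s$. That is the error of uniform guessing. A data budget therefore caps the entropy of any useful pretraining distribution.

### 4.3 Linear regression

Let $y_t=\langle\theta,q_t\rangle+\mathcal N(0,\sigma^2)$, with standard Gaussian inputs $q_t\in\mathbb R^d$. Among centered priors with identity covariance, the Gaussian maximizes $I$, and $I\le\frac d2\log(1+T/\sigma^2)$.

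Take $\rho=\mathcal N(\Delta,\mathrm{Id})$ with $\Delta\ne0$. The Gaussian prior has $W=\infty$. The multivariate Student prior with $\nu>2$ degrees of freedom and identity covariance has $W\le C_{\nu,d}(1+\|\Delta\|)^{\nu+d}$. It is thus at least as good on both factors of the penalty $WI$. At a fixed supervised learning curve, losing moments carries no minimax penalty here.

### 4.4 Stochastic Volterra equations

Suppose $\Theta=\mathbb R^d$ and $\mathrm{KL}(P_\theta\|P_{\theta'})\le\Lambda\|\theta-\theta'\|^2$. Then

$$I\le2d\Big(1+\mathbb E_\pi\log\big(1+2\sqrt\Lambda\,\|\theta\|\big)\Big),\tag{4}$$

so a logarithmic moment of $\pi$ suffices.

Consider the discretized Volterra process of Azizian and Hasan (2026, App. F.1),

$$x_{t+1}=\sum_{v\le t}(t-v+1)^{-\beta}\big(F_\theta(x_v)+\xi_v\big),\qquad x_1=0.$$

Take $\xi_v\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and a drift that is $L$-Lipschitz in $\theta$, and observe $x_2,\dots,x_{T+1}$. Their bounds on the dependence coefficients can be exponential in $T$. Here $\Lambda=TL^2/(2\sigma^2)$ works for every $\beta$, so $I=O(d\log T)$ however long the memory is.

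## 5 Discussion

### 5.1 Implications

When task metadata is available, it can be discarded at a bounded statistical cost, which Theorems 1 and 2 identify. Conversely, suppose heavier tails or longer memory degrade a trained model by more than these theorems allow. The cause must then be the training method, or a difficulty that is already present with labels.

### 5.2 Limitations

**Meaning of exactness.** The upper bounds hold for finite $N$ in every environment. The lower bounds are asymptotic and are worst cases over equivalent environments, so a particular encoding may be easier. All results concern expected log loss. Theorem 2 uses the supervised learner at one sample size. We do not determine the exact price under shift for an entire learning curve.

**Computation.** Our learners integrate over labelings and are not efficient. This is unavoidable under a standard assumption. If learning parity with noise over prime fields is hard, there are two-task environments in which labeled learning is efficient and the statistical price is bounded, yet the price for efficient learners is arbitrarily large (Appendix D).

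## 6 Conclusion

We have determined what in-context learning loses, relative to any task-supervised learner, as a function of the pretraining distribution. In the worst case, finite pretraining replaces the Bayes predictor by the least favorable model in a divergence ball of radius $nI/(N-n)$. This gives an algorithm-independent form of the trade-off proposed by Azizian and Hasan, with task information in place of moments. A natural next question is which environments allow efficient training to attain it.

## A Preliminary lemmas

We use standard properties of KL (Polyanskiy and Wu, 2025): the chain rule, data processing, joint convexity, lower semicontinuity and identity (1). We also use the Donsker–Varadhan inequality

$$\int g\,d\mu\le\mathrm{KL}(\mu\|\Pi)+\log\int e^g\,d\Pi$$

for $g$ bounded below. The binary entropy is denoted by $h$.

### A.1 The function $\Psi$

Fix $\rho$, and let $w=dP_\rho/dM$ when it exists. Call $\eta\in(0,1)$ *admissible* if $\eta W\le1$. Then $R_\eta=(M-\eta P_\rho)/(1-\eta)$ is a probability density. Put

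$$J_\eta=\eta\,\mathrm{KL}(P_\rho\|M)+(1-\eta)\,\mathrm{KL}(R_\eta\|M)=\int\mathrm{kl}(\eta w\|\eta)\,dM .$$

Since $P_\rho\le M/\eta$ and $R_\eta\le M/(1-\eta)$, we have $J_\eta\le h(\eta)$. Identity (1), applied to the mixture $M=\eta P_\rho+(1-\eta)R_\eta$, reads

$$\eta\,\mathrm{KL}(P_\rho\|Q)+(1-\eta)\,\mathrm{KL}(R_\eta\|Q)=J_\eta+\mathrm{KL}(M\|Q).\tag{A.1}$$

**Lemma A.1.** For $0<\kappa<\infty$, with $\inf\emptyset=\infty$,

$$\Psi_\kappa(\rho)=I_\rho+\inf_{\eta\text{ admissible}}\frac{\kappa+J_\eta}{\eta}.$$

Consequently $\Psi_\kappa(\rho)$ is either infinite for all $\kappa>0$, or finite, concave and continuous in $\kappa>0$. It is the same in equivalent environments.

*Proof.* The inequality $\le$ follows from (A.1), because $\mathrm{KL}(R_\eta\|Q)\ge0$. If $P_\rho\not\ll M$, both sides are infinite, so assume $P_\rho\ll M$.

Given a density $R$, a number $c\ge0$ and $W'<W$, let $E=\{w>W'\}$ and $Q=R\exp(-c\mathbf 1_E/M(E))$. Then

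$$\mathrm{KL}(M\|Q)=\mathrm{KL}(M\|R)+c,\qquad \mathrm{KL}(P_\rho\|Q)\ge\mathrm{KL}(P_\rho\|R)+cW'.\tag{A.2}$$

Taking $R=M$ and $c=\kappa$ gives $\Psi_\kappa\ge\Psi_0+W\kappa$. This settles $W=\infty$. It also settles $W=1$, where $P_\rho=M$ and $J_\eta=0$.

Let $1<W<\infty$. The function

$$D(\eta)=\mathrm{KL}(M\|R_\eta)=\log(1-\eta)-\int\log(1-\eta w)\,dM$$

is continuous from $[0,1/W]$ to $[0,\infty]$, and $D(0)=0$. By (A.1), $\mathrm{KL}(P_\rho\|R_\eta)=(D(\eta)+J_\eta)/\eta$. If $D(\eta)=\kappa$ for some $\eta$, then $Q=R_\eta$ attains the bound. Otherwise $D(1/W)<\kappa$. In that case apply (A.2) with $R=R_{1/W}$ and $c=\kappa-D(1/W)$, and let $W'\uparrow W$.

The formula is an infimum of affine functions of $\kappa$. It depends only on $I_\rho$ and the law of $w$ under $M$, which equivalence preserves. ∎

*Proof of Proposition 1.* The lower bound and the case $W=1$ were just shown. Let $1<W<\infty$. For admissible $\eta$, Lemma A.1 gives

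$$\Psi_\kappa\le\Psi_0+\frac\kappa\eta+\frac{1-\eta}\eta\,\mathrm{KL}(R_\eta\|M).$$

Since $\mathrm{KL}(R_\eta\|M)\le-\log(1-\eta)\le\eta/(1-\eta)$, the choice $\eta=1/W$ gives $\Psi_0+W\kappa+1$.

Next let $v^2=W-1$, which is at least $\chi^2(P_\rho\|M)$. Then $\mathrm{KL}(R_\eta\|M)\le\chi^2(R_\eta\|M)\le\eta^2v^2/(1-\eta)^2$. For $\eta=\min\{1/W,\sqrt\kappa/(\sqrt\kappa+v)\}$ we have $\kappa/\eta\le W\kappa+v\sqrt\kappa$ and $\eta v^2/(1-\eta)\le v\sqrt\kappa$. ∎

*Proof of Corollary 1.* Let $b'$ predict as $b$ at position $t$ and as $M$ elsewhere. The chain rule gives $\mathrm{gen}(b')\le\mathrm{gen}(b)$ and $\mathrm{Err}_\rho(b')-\Psi_0(\rho)=\mathrm{err}_t(b)-\mathrm{err}_t(M)$. By (A.1), $\mathrm{Err}_\rho(b')\le I_\rho+(\mathrm{gen}(b)+J_\eta)/\eta$ for each admissible $\eta$. Take expectations and apply Lemma A.1. ∎

### A.2 Masked environments

Let $Q\ge0$ have mass $c\in(0,1]$. Assume that

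$$\kappa_Q:=\mathrm{KL}(M\|Q)<\infty\quad\text{and}\quad P_\rho\le KQ\ \text{ for some }K<\infty.$$

Then $P_\theta\ll Q$ for $\pi$-almost every and $\rho$-almost every $\theta$. We discard the other tasks.

Every probability kernel into a standard Borel space is the law of a measurable function of its argument and a uniform variable (Kallenberg, 2002, Lemma 3.22). Apply this to the next-token laws of $Q/c$, with the variables $z_1/c,z_2,\dots,z_T$. We get a map $G:[0,1)^T\to\mathcal X^T$ that sends Lebesgue measure on $\{z_1<c\}$ to $Q$, and whose first $t$ outputs depend only on $z_{1:t}$. Define

$$f_\theta(z)=\mathbf 1\{z_1<c\}\,\frac{P_\theta}{Q}(G(z)),$$

and let $f_\pi$ and $f_\rho$ be the corresponding mixtures. Each $f_\theta$ is a probability density. Under it, $G(z)\sim P_\theta$ and $\mathbb E\log f_\theta(z)=\mathrm{KL}(P_\theta\|Q)$. The same holds for the mixtures, and $f_\rho\le K$.

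For $s\in\{0,1\}^k$, define $P^s_\theta$ as follows. Draw $z\sim f_\theta$ and independent uniform $u_1,\dots,u_T\in[0,1)^k$. Output the tokens $(u_t,y_t)$, where

$$y_t=z_t+\langle s,u_t\rangle\pmod 1.$$

Write $su=(\langle s,u_t\rangle)_{t\le T}$, with all arithmetic modulo one. The density of $P^s_\theta$ is $f_\theta(y-su)$. With $x=G(y-su)$, its first $t$ tokens have density $\mathbf 1\{z_1<c\}P_\theta(x_{1:t})/Q(x_{1:t})$. So $P^s$ is equivalent to $P$.

For $s'\ne s$, the vector $(s-s')u$ is uniform and independent of $(\theta,z)$. Hence, in environment $s$, every density $f$ on $[0,1)^T$, possibly depending on $\theta$, satisfies

$$\mathbb E\big[f(y-s'u)\mid\theta,z\big]=1.\tag{A.3}$$

**Lemma A.2.**

(a) If $n\to\infty$ and $\limsup(k\log2)/n<I+\kappa_Q$, some supervised learner satisfies $\sup_{s,\theta}\mathbb E\,\mathrm{KL}(P^s_\theta\|a_\theta)\to0$.

(b) If $N\to\infty$ and $\liminf(k\log2)/N>\kappa_Q$, then, for uniformly random $s$ and uniformly over in-context learners,

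$$\mathbb E\,\mathrm{KL}(P^s_\rho\|b)\ge\mathrm{KL}(P_\rho\|Q)-o(1).$$

*Proof.* (a) Let $L_{s'}=\prod_{i\le n}f_{\theta^i}(y^i-s'u^i)$ and $\mu_{s'}=L_{s'}/\sum_{s''}L_{s''}$. Output

$$a_\theta=\Big(1-\frac1n\Big)\sum_{s'}\mu_{s'}P^{s'}_\theta+\frac1n .$$

Then $\mathrm{KL}(P^s_\theta\|a_\theta)\le\log(1/\mu_s)+o(1)$ for every $\theta$. Note that $L_s=\prod_if_{\theta^i}(z^i)$. Apply Jensen's inequality conditionally on all $(\theta^i,z^i)$, using (A.3). Then use $\log(1+x)\le x^\tau/\tau$ for $0<\tau\le1$. This gives

$$\mathbb E\log\frac1{\mu_s}\le\mathbb E\log\Big(1+\frac{2^k}{L_s}\Big)\le\frac{2^{k\tau}}\tau\big(\mathbb E f_\theta(z)^{-\tau}\big)^n,$$

where $\theta\sim\pi$ and $z\sim f_\theta$. Since $\mathbb Ef_\theta(z)^{-1}\le1$, monotone convergence as $\tau\downarrow0$ gives

$$-\frac1\tau\log\mathbb Ef_\theta(z)^{-\tau}\ \ge\ \mathbb E\,\frac{1-f_\theta(z)^{-\tau}}\tau\ \uparrow\ \mathbb E\log f_\theta(z)=I+\kappa_Q .$$

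For a small fixed $\tau$, the bound therefore tends to zero. This includes the case $I=\infty$.

(b) Now let $L_{s'}=\prod_{i\le N}f_\pi(y^i-s'u^i)$ and $Z=2^{-k}\sum_{s'}L_{s'}$. The posterior of the secret is $\mu_{s'}=L_{s'}/(2^kZ)$.

The data have density $Z$ with respect to the uniform probability measure, so $\mathbb P(Z\le\epsilon)\le\epsilon$ for every $\epsilon>0$. By the law of large numbers, $N^{-1}\log L_s\to\kappa_Q$ in probability. Hence $\mu_s\to0$ in probability.

Let $g=\sum_{s'}\mu_{s'}P^{s'}_\rho$, and let $X\sim P^s_\rho$ be a fresh sequence. Identity (1), applied to the posterior, gives

$$\mathbb E\,\mathrm{KL}(P^s_\rho\|b)\ge\mathbb E\,\mathrm{KL}(P^s_\rho\|g)=\mathrm{KL}(P_\rho\|Q)-\mathbb E\log g(X).$$

Condition on the data, on $s$, and on the vector $z$ of the fresh sequence. By (A.3), the conditional mean of $g(X)$ is at most $K\mu_s+1$. Thus $\mathbb E\log g(X)\le\mathbb E\log(1+K\mu_s)\to0$. ∎

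## B Generalization bounds

The function $\kappa\mapsto\int\min\{e-\kappa,I\}$ is continuous, nonincreasing and nonnegative at zero, and it tends to $-\infty$. It is strictly decreasing wherever it is below $I$. So (2) has exactly one solution.

### B.1 Proof of Theorem 1(i)

Let $\mathbb P$ be the law of $N+1$ independent labeled pairs. Let $a^{(i)}$ be the supervised learner's output on the first $i$ pairs. Define a second law $\mathbb Q$ as follows:

- the tasks are independent with law $\pi$;
- $X^1,\dots,X^n$ are independent with law $M$, and independent of the tasks;
- for $n\le i\le N$, the sequence $X^{i+1}$ is drawn from $a^{(i)}_{\theta^{i+1}}$.

By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)=nI+\sum_{i=n}^N\varepsilon_i$.

For $n\le i\le N$, let $b_i$ be the conditional density of $X^{i+1}$ given $X^1,\dots,X^i$ under $\mathbb Q$. The factors of $M$ cancel, so $b_i$ is computed from $\pi$, the supervised learner and the unlabeled data alone. Marginalizing out the tasks and using the chain rule again,

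$$\sum_{i=n}^N\mathbb E\,\mathrm{KL}(M\|b_i)\le\mathrm{KL}(\mathbb P\|\mathbb Q).$$

Output the average of the $b_i$. Convexity gives the first claim.

For the second claim, let $\kappa=\kappa(e,I)$ and $\gamma=\sup\{t:e(t)>I+\kappa\}$, with $\sup\emptyset=0$. Equation (2) becomes $\kappa=\gamma(I+\kappa)+\int_\gamma^1e$. Since $I>0$, we have $\gamma<1$ and $\kappa=(\gamma I+\int_\gamma^1e)/(1-\gamma)$. Take $n=\lfloor\gamma N\rfloor$. ∎

### B.2 Proof of Theorem 1(ii)

We combine masked environments whose secrets are learned at different times.

Let $\kappa=\kappa(e,I)$ and $\delta\in(0,1)$. The function $\min\{e,I+\kappa\}$ is nonincreasing with integral $\kappa$. It therefore lies above a step function

$$g(t)=\sum_{j=1}^Jc_j\mathbf 1\{t<\gamma_j\},\qquad c_j>0,\quad 0<\gamma_j<1,\quad\int g\ge\kappa-\delta.$$

Set

$$\alpha_j=\frac{c_j(1-\gamma_j)}{I+\delta},\qquad\kappa_j=(1-\delta)\frac{\gamma_jI}{1-\gamma_j}.$$

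Since $\sum_jc_j(1-\gamma_j)=g(0)-\int g\le I+\delta$, we have $\sum_j\alpha_j\le1$. Moreover,

$$\alpha_j(I+\kappa_j)\le c_j,\qquad\kappa_j<\gamma_j(I+\kappa_j),\qquad\sum_j\alpha_j\kappa_j=\frac{(1-\delta)I}{I+\delta}\int g.\tag{B.1}$$

Choose $\delta'>0$ and numbers $r_j$ with $(1+\delta')\kappa_j<r_j<(1-\delta')\gamma_j(I+\kappa_j)$.

*The environments.* Type $j$ is the masked environment with $Q=e^{-\kappa_j}M$, $\rho=\pi$, and a secret $s_j$ of length $\lceil\alpha_jr_jN/\log2\rceil$. Type $0$ is $P$ itself, and $\alpha_0=1-\sum_{j\ge1}\alpha_j$. Each sequence has type $j$ with probability $\alpha_j$, independently of its task. Different types use disjoint token spaces. The resulting environment is equivalent to $P$. Let $\mathcal E_N$ range over all choices of $(s_1,\dots,s_J)$.

*The supervised learner.* It gives weight $\alpha_j$ to type $j$ and predicts type $0$ exactly. Suppose it has $i$ pairs. On type $j$, it applies Lemma A.2(a) to the first $\lfloor(1-\delta')\alpha_j\gamma_jN\rfloor$ pairs of that type, provided $i\ge\gamma_jN$ and that many are available. Otherwise it uses the uniform density, whose error is $I+\kappa_j$.

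When $i\ge\gamma_jN$, enough pairs are available with probability tending to one, uniformly in $i$. By (B.1), $\varepsilon_i\le g(i/N)+o(1)\le e(i/N)+o(1)$ uniformly. Mixing in a fixed positive density with weight $1/N$ ensures positivity at cost $o(1)$.

*Any in-context learner.* Draw the secrets independently and uniformly. The chain rule gives

$$\mathrm{gen}(b)\ge\sum_{j\ge1}\alpha_j\,\mathrm{KL}\big(P^{s_j}_\pi\,\big\|\,b(\cdot\mid\text{type }j)\big).$$

Condition on the types of the training sequences. With probability tending to one, at most $(1+\delta')\alpha_jN$ of them have type $j$. The others are independent of $s_j$. By Lemma A.2(b), the $j$-th divergence has mean at least $\kappa_j-o(1)$.

By (B.1), the resulting bound $\sum_j\alpha_j\kappa_j$ tends to $\kappa$ as $\delta\to0$. Let $\delta\to0$ slowly enough with $N$. ∎

## C Task selection

### C.1 Aggregation and transfer

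We first build a model that cannot be improved much, in distribution, by mixing a candidate into it. We then show that this property controls the model on shifted distributions.

Let $S=(X^1,\dots,X^n)$ and $m=N-n+1$. Let $(p_v)$ be positive densities, measurable in an index $v$ and in $S$. Let $\Pi$ be a distribution on indices.

**Lemma C.1.** There is an in-context learner, depending only on $(p_v)$ and $\Pi$, with the following property. Let $\omega$ be any random index such that $(\omega,S)$ is independent of $X^{n+1},\dots,X^N$. Put $C=\mathbb E\,\mathrm{KL}(\mathrm{Law}(\omega\mid S)\|\Pi)$. Then, for every $\eta\in(0,1)$,

$$\mathbb E\int\log\Big(1-\eta+\eta\,\frac{p_\omega}b\Big)\,dM\le\frac{C+\log(m+1)}m .$$

*Proof.* Write $Y_i=X^{n+i}$ for $i<m$, and let $Y_m$ be a further independent sample from $M$. Set $V_0=1$. For $i=1,\dots,m$, define

$$b_i=\frac{\iint\eta\,V_{i-1}(v,\eta)\,p_v\ \Pi(dv)\,d\eta}{\iint\eta\,V_{i-1}(v,\eta)\ \Pi(dv)\,d\eta},\qquad V_i(v,\eta)=V_{i-1}(v,\eta)\Big(1-\eta+\eta\,\frac{p_v(Y_i)}{b_i(Y_i)}\Big),$$

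where $\eta$ is integrated over $(0,1)$. The learner outputs $b=\frac1m\sum_ib_i$, which does not use $Y_m$.

The definition of $b_i$ gives $\iint V_i=\iint V_{i-1}$. By induction, almost surely $\iint V_i=1$ and each $b_i$ is a positive density.

As a function of $\eta$, $V_m(v,\eta)$ is a nonnegative combination of the terms $\eta^l(1-\eta)^{m-l}$. Such a term is at most $1/\binom ml$, and its integral is $1/\big((m+1)\binom ml\big)$. Therefore

$$\int V_m(v,\eta)\,\Pi(dv)\le m+1\quad\text{for every }\eta.$$

The law of $\omega$ given $S,Y_1,\dots,Y_m$ is its law given $S$. The Donsker–Varadhan inequality thus yields $\mathbb E\log V_m(\omega,\eta)\le C+\log(m+1)$.

Each $Y_i$ is independent of $(\omega,S,Y_1,\dots,Y_{i-1})$, so

$$\mathbb E\log V_m(\omega,\eta)=\sum_{i=1}^m\mathbb E\int\log\Big(1-\eta+\eta\,\frac{p_\omega}{b_i}\Big)\,dM.$$

All integrands are at least $\log(1-\eta)$, so these expectations are defined. Finally, $x\mapsto\log(1-\eta+\eta p/x)$ is convex on $x>0$, since its second derivative is $x^{-2}-(x+\eta p/(1-\eta))^{-2}\ge0$. Jensen's inequality concludes the proof. ∎

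**Lemma C.2.** For positive densities $p,b$ and any $\eta$ admissible for $\rho$,

$$\mathrm{KL}(P_\rho\|b)\le\mathrm{KL}(P_\rho\|p)+\frac1\eta\Big(J_\eta+\int\log\big(1-\eta+\eta\,p/b\big)\,dM\Big).$$

*Proof.* Assume the right side is finite. The Donsker–Varadhan inequality on two points says that

$$\sigma r\le\mathrm{kl}(\sigma\|\eta)+\log(1-\eta+\eta e^r)\qquad(\sigma\in[0,1],\ r\in\mathbb R).$$

Take $\sigma=\eta w(x)$ and $r=\log(p(x)/b(x))$, and integrate against $M$. The left side becomes $\eta\int\log(p/b)\,dP_\rho$, and the first term on the right becomes $J_\eta$. ∎

Together, the two lemmas give, for every $\rho$ and every admissible $\eta$,

$$\mathbb E\,\mathrm{KL}(P_\rho\|b)\le\mathbb E\,\mathrm{KL}(P_\rho\|p_\omega)+\frac1\eta\Big(J_\eta+\frac{C+\log(m+1)}m\Big).\tag{C.1}$$

### C.2 Proof of Theorem 2

*(i)* An index $v=(\vartheta^1,\dots,\vartheta^n,j)$ consists of a labeling of $S$ and a position in the list. Run the supervised learner on this labeling to obtain $a^v$, and set $p_v=\int a^v_\theta\,d\rho_j$. Take $\Pi=\pi^{\otimes n}\otimes\lambda$. The learner of Lemma C.1 depends neither on the environment nor on the $j$ being evaluated.

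Fix $j$, and let $\omega$ consist of the true labels and $j$. The pairs are independent, so $C=nI+\log(1/\lambda_j)$. Joint convexity gives $\mathrm{KL}(P_{\rho_j}\|p_\omega)\le\mathrm{Err}_{\rho_j}(a)$. Add $I_{\rho_j}$ to both sides of (C.1), minimize over $\eta$, and apply Lemma A.1 with $m+1\le N+2$.

*(ii)* Let $\kappa=\gamma I/(1-\gamma)$ if $I<\infty$. Otherwise let $\kappa$ be any positive number. Take any $Q$ feasible in the definition of $\Psi_\kappa(\rho)$, and set

$$Q'=(1-\delta')\big((1-\delta)Q+\delta M\big)+\delta'P_\rho .$$

Then $P_\rho\le Q'/\delta'$. By convexity, $\kappa_{Q'}\le(1-\delta)\kappa-\log(1-\delta')$, which is below $\kappa$ when $\delta'$ is small relative to $\delta$.

The inequality $\kappa_{Q'}<\kappa$ implies $\kappa_{Q'}<\gamma(I+\kappa_{Q'})$. Choose $r$ strictly between these two numbers. Let $\mathcal E_N$ consist of the masked environments built from $Q'$ with $k=\lceil rN/\log2\rceil$.

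Both parts of Lemma A.2 apply. The supervised error vanishes uniformly, while every in-context learner satisfies

$$\max_{\mathcal E_N}\mathbb E\,\mathrm{Err}_\rho(b)\ge I_\rho+\mathrm{KL}(P_\rho\|Q')-o(1).$$

By lower semicontinuity, $\liminf\mathrm{KL}(P_\rho\|Q')\ge\mathrm{KL}(P_\rho\|Q)$ as $\delta,\delta'\to0$. A diagonal choice of $Q,\delta,\delta'$ gives the bound $\Psi_\kappa(\rho)$. If $I=\infty$, also let $\kappa\to\infty$ and use $\Psi_\kappa\ge\kappa$. ∎

### C.3 Proof of Proposition 2

*(i)* Apply (C.1) with $n=0$, indices $v=(f,j)$, densities $p_v=\int f_\theta\,d\rho_j$, and $\Pi$ the product of the uniform law on $\mathcal F$ with $\lambda$. A deterministic $\omega=(f,j)$ has $C=\log(|\mathcal F|/\lambda_j)$. Conclude as in Theorem 2(i).

For the lower bound, use $Q'$ as above, with $k=\lfloor\kappa N/\log2\rfloor$ and $\mathcal F=\{(1-1/N)P^s+1/N:s\in\{0,1\}^k\}$. The best member of $\mathcal F$ has vanishing error, and Lemma A.2(b) applies.

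*(ii)* For $v\in\{0,1\}^n$, let $p_v$ be the output of $A$ on the sequences $X^i$ with $v_i=1$. Let $\Pi(v)=1/\big((n+1)\binom n{|v|}\big)$.

Since $M=\alpha P_\rho+(1-\alpha)R_\alpha$, we may generate each $X^i$ by first drawing $\omega_i\sim\mathrm{Bernoulli}(\alpha)$. We then sample from $P_\rho$ if $\omega_i=1$ and from $R_\alpha$ otherwise. Thus $p_\omega$ has the law of $A(S_\rho)$.

Because $\Pi(v)\ge\alpha^{|v|}(1-\alpha)^{n-|v|}/(n+1)$, we have $C\le nh(\alpha)+\log(n+1)$. Apply (C.1) with $\eta=\alpha$ and add $I_\rho$ to both sides. The result follows from $J_\alpha\le h(\alpha)\le\alpha(1+\log(1/\alpha))$ and $n+m=N+1$. ∎

## D Additional details on examples

**Distinguishable tasks.** Let $\rho$ be the point mass at $\theta$, so that $I_\rho=0$ and $W=1/\pi_\theta$. The density $R_\eta$ gives $P_\theta$ the weight $\beta=(\pi_\theta-\eta)/(1-\eta)$ and rescales the other tasks proportionally. Hence $\mathrm{KL}(M\|R_\eta)=\mathrm{kl}(\pi_\theta\|\beta)$, which takes every positive value, and $\mathrm{KL}(P_\theta\|R_\eta)=\log(1/\beta)$. The proof of Lemma A.1 shows that $R_\eta$ is optimal, which gives (3).

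For a Zipf prior with exponent $1+\epsilon$, both the normalizing constant and the entropy are asymptotic to $1/\epsilon$ as $\epsilon\to0$. The displayed asymptotics follow.

**Modular regression.** This is the construction of §A.2 with $P_\theta$ the point mass at $\theta$ and $Q$ uniform on $\{0,1\}^T$. Here $I=H(\pi)$, $\kappa_Q=T\log2-H(\pi)$ and $\mathrm{KL}(P_\theta\|Q)=T\log2$. Lemma A.2 gives the supervised claim and the failure below $N^*$.

Above $N^*$, apply the proof of Lemma A.2(a) to the environment whose only task is $M$. Its output satisfies $b\ge(1-1/N)\mu_s\pi_\theta P^s_\theta$, and $\mathbb E\log(1/\mu_s)\to0$.

**Linear regression.** Given the design matrix $U$, the responses have covariance $UU^\top+\sigma^2\mathrm{Id}$. The Gaussian maximizes entropy at fixed covariance, so

$$I\le\tfrac12\,\mathbb E\log\det(\mathrm{Id}+U^\top U/\sigma^2),$$

with equality for the Gaussian prior. Concavity of $\log\det$ bounds this by $\frac d2\log(1+T/\sigma^2)$.

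For the Gaussian prior, $\log(dP_\rho/dM)$ is a nonconstant affine function of the responses whenever $U\Delta\ne0$. So $W=\infty$. The Student density is at least a constant times $(1+\|\theta\|)^{-(\nu+d)}$. The bound on $W$ follows from $1+\|\theta\|\le(1+\|\Delta\|)(1+\|\theta-\Delta\|)$.

**The bound (4).** For $v\in\mathbb Z^d$, let $c_v\propto\prod_l(1+|v_l|)^{-2}$ be probability weights. Their normalizing constant is below $3^d$. Put $Q=\sum_vc_vP_{v/\sqrt\Lambda}$.

The integer point $v$ nearest to $\sqrt\Lambda\,\theta$ has $|v_l|\le2\sqrt\Lambda\,\|\theta\|$. Therefore

$$\mathrm{KL}(P_\theta\|Q)\le\frac d4+d\log3+2d\log\big(1+2\sqrt\Lambda\,\|\theta\|\big).$$

By (1), $I\le\int\mathrm{KL}(P_\theta\|Q)\,d\pi$, which proves (4).

For the Volterra process, the observations are an invertible triangular linear function of the variables $F_\theta(x_v)+\xi_v$, and this function does not depend on $\theta$. The chain rule for these conditionally Gaussian variables gives $\Lambda=TL^2/(2\sigma^2)$.

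**The computational barrier.** Fix a prime $q$ and $\alpha\in(0,1)$, and draw $s\in\mathbb F_q^k$ uniformly. A sequence is a uniform $u\in\mathbb F_q^k$ followed by $y\in\mathbb F_q$. Task 1 has probability $\alpha$ and sets $y=\langle s,u\rangle$. Task 0 draws $y$ uniformly. The hardness assumption is that no polynomial-time algorithm distinguishes polynomially many such unlabeled sequences from uniform ones with non-negligible advantage.

Gaussian elimination learns $s$ with probability tending to one from $n=\lceil2k/\alpha\rceil$ labeled pairs. After slight smoothing, its error vanishes. Take $N=2n$. Since $I\le h(\alpha)$, and $W\le1/\alpha$ for task 1, Theorem 2 and Proposition 1 give error at most $2+2\log(1/\alpha)+o(1)$ on that task, for every $q$.

Now suppose a polynomial-time in-context learner, with efficiently samplable predictions, has mean error at most $\log q-c$ on task 1 for a fixed $c>0$ and infinitely many $k$. By Jensen's inequality, $\mathbb E\,b(\langle s,u\rangle\mid u)\ge e^c/q$. A sample from $b(\cdot\mid u)$ then matches the $y$ of a fresh sequence with probability at least $\big(1+\alpha(e^c-1)\big)/q$. On uniform data that probability is $1/q$, contradicting the assumption. Efficient learners thus have error at least $\log q-o(1)$, and $q$ is arbitrary.
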